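\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pj}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sp}{\mathbb S}
\newcommand{\nb}{\nabla}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\etv}{\ep_{\mathrm{TV}}}
\newcommand{\an}[1]{\langle #1\rangle}

\title{Isoperimetry does not reduce the need for annealing\\ in score-based generative modeling}
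\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based generative models sample by following score estimates through a sequence of noise levels $\si$. Lee, Lu and Tan proved that $O(\sqrt d)$ levels per unit of $\ln\si$ suffice for annealed Langevin dynamics, given smoothness and a log-Sobolev inequality. We show that in the worst case the log-Sobolev inequality has no bearing on this number. Our main result is a lower bound. There are densities on $\R^d$, with smoothness and log-Sobolev constants bounded independently of $d$, on which every algorithm making polynomially many queries to polynomially accurate scores needs $\Omega(\sqrt{d/\ln d})$ noise levels from a fixed bounded interval. Previous bounds of this kind used mixtures of exponentially many Gaussians. Conversely, annealed Langevin dynamics with $O(\sqrt{d/\ln d})$ levels per unit of $\ln \si$ samples a slight smoothing of every distribution with finite second moment in polynomial time. The two bounds match up to a constant factor.
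\end{abstract}

\section{Introduction}

A score-based generative model learns a distribution $p$ by estimating the scores of noisy copies of $p$. It then draws samples by passing through these copies from high noise to low noise \cite{SE19,SE20}. Each level has to be trained and visited, so the number of levels is a basic measure of cost. Annealing is often motivated by multimodality: noise merges modes between which Langevin dynamics cannot travel. This suggests that rapidly mixing targets need far fewer levels than multimodal ones. We show that this is false in the worst case.

\subsection{Background}

\paragraph{General framework.}
Let $\ph_{\si^2}$ be the density of $N(0,\si^2I_d)$ and let $p_{\si^2}=p*\ph_{\si^2}$. Training yields vector fields $s(\cdot,\si)$ close to $\nb\ln p_{\si^2}$ in $L^2(p_{\si^2})$. Nothing is promised where $p_{\si^2}$ has negligible mass. A sampler must therefore reach typical points of a level before it can trust the estimate at that level.

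\paragraph{Annealed Langevin dynamics.}
The sampler of Song and Ermon \cite{SE19} runs Langevin Monte Carlo (LMC) at each level, starting from the output of the level above. They later recommended a geometric schedule, based on the overlap of Gaussian shells around a single data point \cite{SE20}. Lee, Lu and Tan \cite[Theorem 2.2]{LLT22} gave the first polynomial guarantee for this sampler with $L^2$-accurate scores. They use the ratio $1+\Theta(d^{-1/2})$, and assume a log-Sobolev inequality and Lipschitz scores at all levels. They offer their analysis as an explanation of why annealing is required, because their proof needs a warm start at each level. It leaves open whether so many levels are really needed for such targets, and whether they remain enough for multimodal ones.

\subsection{Prior work and challenges for theory}

Reverse SDE samplers need no isoperimetry \cite{CCL23,LLT23}. The sampler of \cite{Q26a} visits only $\widetilde O(\sqrt d)$ levels for any smoothed bounded target; see also \cite{Q26b}. For annealed Langevin dynamics, the guarantees without isoperimetry in \cite{GTC25,CAD25} assume smoothness and change the level at every step.

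Xun and Price \cite{XP26} proved that every algorithm with polynomially many queries needs $\Omega(\sqrt{d/\ln d})$ levels. This is the work closest to ours. Their targets are Gaussian mixtures centered at exponentially many random codewords, and their argument rests on the independence of these codewords. For targets with good isoperimetry, Cao, Chen, Sridharan and Wu \cite{CCSW26} showed that Langevin dynamics without annealing can fail, but this concerns one algorithm. Zhou and Suzuki \cite{ZS26} proved a query lower bound for smooth log-Sobolev targets which grows with the condition number, not the dimension. We know of no earlier lower bound on noise levels that grows with $d$ while the smoothness and log-Sobolev constants stay fixed.

There are two obstacles. First, a log-Sobolev inequality forces the target to be well connected, so it cannot consist of isolated codewords. Ghio, Dandi, Krzakala and Zdeborov\'a \cite{GDKZ24} predicted, using methods of statistical physics, that denoising can have a discontinuous transition even where Langevin dynamics is efficient. We need to prove such a transition, with a window of width $O(\sqrt{\ln d/d})$. Second, a smooth potential with a bounded log-Sobolev constant cannot have saddles of low index at height of order $d$. A code that winds through space tends to create such saddles between its folds.

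We use a random polynomial embedding of a sphere as the code. Related codes were studied in \cite{Sou89,Fyo19,BLK23}. We prove a sharp transition for it without computing the location of the transition. We then use extra coordinates to unfold the sphere, which lets us remove the harmful saddles while changing only exponentially little mass. The last step, which hides the critical level and masks the score by a likelihood ratio, follows \cite{XP26}.

\subsection{Notation and organization}

We identify measures with their densities and write $\ph=\ph_1$. The Euclidean norm is $|\cdot|$, the $L^1(dx)$ norm is $\|\cdot\|_1$, and derivatives are measured in operator norm. A measure $p$ has log-Sobolev constant at most $\CLS$ if $\Ent_p(u^2)\le 2\CLS\int|\nb u|^2dp$ for all bounded Lipschitz $u$. Here $\Ent_p(g)=\E_p[g\ln g]-\E_pg\,\ln\E_pg$.

Section~\ref{s:upper} states the upper bound and Section~\ref{s:lower} the lower bound. Section~\ref{s:sketch} presents the three theorems behind them. The appendices contain complete proofs.

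\section{Results for annealed Langevin dynamics without isoperimetry}\label{s:upper}

LMC with score estimate $s$ and step size $h$ is the iteration
\begin{equation}\label{e:lmc}\tag{LMC-SE}
x_{i+1}=x_i+h\,s(x_i)+\sqrt{2h}\,\xi_i,\qquad \xi_i\sim N(0,I_d).
\end{equation}
Given levels $\si_1<\dots<\si_M$, annealed Langevin dynamics starts from $N(0,\si_M^2I_d)$. For $j=M-1,\dots,1$, it takes $N$ steps of \eqref{e:lmc} with estimate $s(\cdot,\si_j)$ and step size $h\si_j^2$.

\begin{thm}[Annealed LMC for arbitrary targets]\label{t:upper}
Let $p$ be any probability measure on $\R^d$ with $\E_p|x|^2\le M_2$. Let $\si_{\min}>0$, $\etv\in(0,1)$ and $\al\in(0,\frac12]$. Put $\si_j^2=\si_{\min}^2(1+\al)^{j-1}$, and let $M$ be the first index with $\si_M\ge\sqrt{M_2}/\etv$. Set
\[
\eta=\frac{\etv}{2Me^{d\al^2}},\qquad T=\frac{d\al^2}{\eta^2},\qquad N=\Big\lceil\frac{16d^2T^2}{\eta^2}\Big\rceil,\qquad h=\frac TN .
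\]
Suppose that for each $j<M$,
\[
\si_j\,\big\|s(\cdot,\si_j)-\nb\ln p_{\si_j^2}\big\|_{L^2(p_{\si_j^2})}\le\ep:=\frac{\eta}{\sqrt{2T}} .
\]
Then the output law $q$ of annealed Langevin dynamics satisfies $\TV(q,p_{\si_{\min}^2})\le\etv$.
\end{thm}

With $\al=d^{-1/2}$ this is the schedule of \cite[Theorem 2.2]{LLT22}, and $\ep=\widetilde\Theta(\etv^2/d)$. Both the log-Sobolev and the smoothness assumptions have been removed. With $\al=\sqrt{\ln d/d}$, the quantities $N$ and $1/\ep$ are still polynomial, and only $O(\sqrt{d/\ln d})$ levels are used per unit of $\ln\si$. The total number of steps is much larger than in \cite{Q26a}. The point is that the original algorithm, with no predictor, attains the optimal density of levels, as we show next.

\section{Results for arbitrary samplers under a log-Sobolev inequality}\label{s:lower}

We consider the targets of \cite[Assumption 1]{LLT22}.

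\begin{asm}\label{a:p}
The score $\nb\ln p$ is $L$-Lipschitz, $p$ has log-Sobolev constant at most $\CLS$, and $\E_p|x|^2\le M_2$.
\end{asm}

A \emph{sampler} is a randomized algorithm that adaptively chooses queries $(x,\si)\in\R^d\times[0,\infty)$, receives $s(x,\si)$, and finally outputs a point. It has no other access to $p$, and its computation is unrestricted. Bounds on its queries and levels are required to hold on every execution.

\begin{thm}[Lower bound with dimension-free constants]\label{t:lower}
For every integer $a\ge1$ there are $c,C>0$ such that the following holds for all large $d$. Let $1\le M\le c\sqrt{d/\ln d}$ and $\si_{\min}\in[0,1]$. Consider a sampler that makes at most $e^{cd/M}$ queries and uses at most $M$ distinct noise levels in the interval $[1,C]$. Then there are a density $p$ and an estimate $s$ such that:
\begin{enumerate}
\item $p$ satisfies Assumption~\ref{a:p} with $L\le C$, $\CLS\le C$ and $M_2\le Cd$.
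\item For every $\si\ge0$, $\ \|s(\cdot,\si)-\nb\ln p_{\si^2}\|_{L^2(p_{\si^2})}\le d^{-a}/\sqrt{1+\si^2}$.
\item The output law $q$ of the sampler satisfies $\TV(q,p_{\si_{\min}^2})\ge0.9$.
\end{enumerate}
\end{thm}

Here $p_0=p$, and levels outside $[1,C]$ are free. In particular, $\Omega(\sqrt{d/\ln d})$ queries are necessary. This rules out any guarantee of the form $g(L,\CLS)\,d^{1/2-\delta}$ with $\delta>0$, whatever the function $g$. Yet on the same targets, LMC with the exact score samples in polynomial time with no annealing \cite{VW19}.

Theorem~\ref{t:upper} places $O(\sqrt{d/\ln d})$ levels in $[1,C]$. So for polynomially many queries and a large fixed accuracy exponent $a$, the worst-case number of levels needed in that interval is $\Theta(\sqrt{d/\ln d})$. This holds both for the class in Theorem~\ref{t:lower} and for all distributions with $M_2\le Cd$.

Theorem~\ref{t:lower} imposes smoothness on $p$ itself. It does not impose the further hypothesis of \cite[Theorem 2.2]{LLT22} that every $\nb\ln p_{\si^2}$ is $L$-Lipschitz. Hypotheses of that kind lead to faster samplers \cite{JL24}. As in \cite[Theorem 2.2]{LLT22}, we ask no regularity of $s$.

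\section{Theoretical framework and proof sketches}\label{s:sketch}

Let $d=n+m$ and let $\Sp$ be the unit sphere of $\R^n$. A Lipschitz image of $\Sp$ plus Gaussian noise satisfies a log-Sobolev inequality, but its potential can be far from smooth between the folds of the image. The first theorem repairs this. It is stated at unit scale; dilating by $\sqrt d$ makes both constants dimension-free.

\begin{thm}[Smooth log-Sobolev extension]\label{t:ext}
For every $B\ge1$ there are $b_0\ge 1$ and $C$ such that the following holds for large $n$ and $n\le m\le Bn$. Let $f:\R^n\to\R^m$ be smooth. Suppose that $f$ and its first three derivatives are bounded by $B$ on $\{|z|\le2\}$, and that $|f(z)-f(z')|\ge\frac12|z-z'|$ on $\Sp$. Let $\be=bm$ with $b\in[b_0,2b_0]$. Let $\mu$ be the law of $(0,f(z))+\be^{-1/2}Z$ on $\R^n\times\R^m$, for independent $z$ uniform on $\Sp$ and $Z\sim N(0,I_d)$.

Then there is a smooth density $p$ with log-Sobolev constant at most $C/d$ such that
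\[
\|\nb^2\ln p\|\le Cd,\quad |\nb\ln p(x)|\le Cd(1+|x|),\quad \E_p|x|^4\le C,\quad \|p-\mu\|_1+\|\nb p-\nb\mu\|_1\le e^{-d}.
\]
\end{thm}

Near the embedded sphere, we can decode $z$ from $f(z)$. We copy $z$ into the first block and use the copy to erase $f(z)$ from the second, as in reversible computation \cite{Ben73}. This gives a diffeomorphism of $\R^d$ that turns the embedded sphere into a round one. We keep the potential of $\mu$ near the sphere, and farther out we use a radial potential in the new coordinates. Away from the sphere there is then a single critical point. It has $n$ unstable directions, so it does no harm. The final step is a Lyapunov argument in the spirit of \cite{CGWW09}.

To choose $f$, let $k$ be odd and let $G$ be an $m\times n^k$ matrix of independent $N(0,1)$ entries. Put $F(z)=Gz^{\otimes k}$. For $\ga\in[0,1)$, let $\nu_\ga$ be the law, given $G$, of
\[
\big(g',\ \sqrt\ga\,F(z)+\sqrt{1-\ga}\,g\big)\in\R^n\times\R^m ,
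\]
where $z$ is uniform on $\Sp$ and $g',g$ are standard Gaussian, all independent. Write $R_\ga=\nu_\ga/\ph$. For fixed $z\in\Sp$ the vector $F(z)$ is standard Gaussian, so
\begin{equation}\label{e:mean1}
\E_GR_\ga(x)=1\qquad\text{for every }x\text{ and }\ga .
\end{equation}

\begin{thm}[Sharp threshold]\label{t:thr}
For every integer $A\ge1$ there are an odd $k$, an integer $\kappa$, and $B,c_1,C_1>0$ such that the following holds for large $d$, with $n=\lfloor d/(\kappa+1)\rfloor$ and $m=d-n$. There is a deterministic $\ga_*\in[c_1,\frac18]$ such that for each $\al\in[C_1\sqrt{\ln d/d},\frac18]$, with probability at least $1-3/d$ over $G$:
\begin{enumerate}
\item $f=F/\sqrt m$ satisfies the hypotheses of Theorem~\ref{t:ext} with constant $B$.
\item $\TV(\nu_{\ga_*-1/d},\ph)\le d^{-A}$.
\item $\nu_\ga\{R_\ga<e^{c_1\al d}\}\le d^{-A}$ for all $\ga\in[\ga_*+\al,1)$.
\end{enumerate}
\end{thm}

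The proof is a dichotomy. Suppose a posterior sample of $z$ is almost never correlated with the truth. Then a truncated second moment shows that $\nu_\ga$ is nearly Gaussian. Otherwise, that sample can be tested against a small amount of fresh signal. This makes $R_{\ga+\al}$ exponentially large with inverse polynomial probability, and concentration of $\ln R_{\ga+\al}$ raises the probability to nearly one.

\begin{proof}[Proof sketch of Theorem~\ref{t:lower}]
Draw $\theta$ at random near $1$, and use Theorem~\ref{t:ext} to find a smooth log-Sobolev density exponentially close to $\nu_\theta$. Noise of level $\si$ turns $\nu_\theta$ into a dilate of $\nu_\ga$ with $\ga=\theta/(1+\si^2)$. Below the threshold, the Gaussian score is an accurate estimate. Above it, the estimate may equal the Gaussian score wherever $R_\ga$ is not huge. By \eqref{e:mean1}, a query chosen without knowledge of $G$ almost never has huge $R_\ga$. The sampler therefore learns nothing unless it finds the critical window, whose position depends on $\theta$.
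\end{proof}

The upper bound comes from the following estimate, applied at each level.

\begin{thm}[One level, without isoperimetry]\label{t:one}
Let $p$ have finite second moment, let $\al\in(0,\frac12]$, and suppose $\|s-\nb\ln p_1\|_{L^2(p_1)}\le\ep$. Let $q$ be the law after $N$ steps of \eqref{e:lmc} started from $p_{1+\al}$, and let $T=Nh$. Then
\[
\TV(q,p_1)\le\frac{e^{d\al^2}}2\Big(\al\sqrt{d/T}+\sqrt{T(\ep^2+8hd^2)}\Big).
\]
\end{thm}

The difference $p_{1+\al}-p_1$ is the divergence of a vector field whose energy with respect to $p_1$ is controlled. It is thus nearly orthogonal to the slow modes of the Langevin diffusion, and these modes never need to mix. This is a counterpart, for a fixed gap between levels, of the action bounds in \cite{GTC25,CAD25}.

\section{Conclusion}

With polynomial time and polynomially accurate scores, the worst-case density of noise levels is $\Theta(\sqrt{d/\ln d})$. A dimension-free log-Sobolev inequality does not lower it, and multimodality does not raise it. Two questions remain.

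\paragraph{The size of the constants.} In Theorem~\ref{t:lower}, the product $L\CLS$ is large and grows with $a$. How small can it be? Does one fixed value work for all $a$?

\paragraph{The accuracy needed by correctors.} Theorem~\ref{t:upper} asks for score error about $1/d$ when $\al=d^{-1/2}$. What is the largest error that annealed Langevin dynamics tolerates on this schedule?

\begin{thebibliography}{CGWW09}\small
\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Ben73]{Ben73} C. H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.}, 1973.
\bibitem[BLK+23]{BLK23} A. Bereyhi, B. Loureiro, F. Krzakala, R. R. M\"uller, H. Schulz-Baldes. Bayesian inference with nonlinear generative models: comments on secure learning. \emph{IEEE Trans. Inf. Theory}, 2023.
\bibitem[CCSW26]{CCSW26} D. Y. Cao, A. Y. Chen, K. Sridharan, Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
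\bibitem[CGWW09]{CGWW09} P. Cattiaux, A. Guillin, F.-Y. Wang, L. Wu. Lyapunov conditions for super Poincar\'e inequalities. \emph{J. Funct. Anal.}, 2009.
\bibitem[CCL+23]{CCL23} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.
\bibitem[CAD25]{CAD25} P. Cordero-Encinar, O. D. Akyildiz, A. B. Duncan. Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. Preprint, 2025.
\bibitem[Fyo19]{Fyo19} Y. V. Fyodorov. A spin glass model for reconstruction in nonlinearly encrypted signals corrupted by noise. \emph{J. Stat. Phys.}, 2019.
\bibitem[GDKZ24]{GDKZ24} D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborov\'a. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. \emph{PNAS}, 2024.
\bibitem[GTC25]{GTC25} W. Guo, M. Tao, Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. \emph{ICLR}, 2025.
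\bibitem[JL24]{JL24} Y. Jiao, G. Li. Instance-dependent convergence theory for diffusion models. Preprint, 2024.
\bibitem[KV24]{KV24} F. Koehler, T.-D. Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. \emph{ICLR}, 2024.
\bibitem[LLT22]{LLT22} H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. \emph{NeurIPS}, 2022.
\bibitem[LLT23]{LLT23} H. Lee, J. Lu, Y. Tan. Convergence of score-based generative modeling for general data distributions. \emph{ALT}, 2023.
\bibitem[LMPV17]{LMPV17} C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, 2017.
\bibitem[LL01]{LL01} E. H. Lieb, M. Loss. \emph{Analysis}, second edition. AMS, 2001.
\bibitem[PW16]{PW16} Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inf. Theory}, 2016.
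\bibitem[Sco26]{Q26a} \emph{Score accuracy and the query complexity of diffusion sampling}. arXiv:2612.27482.
\bibitem[Set26]{Q26b} \emph{Settling the query complexity of diffusion model sampling}. arXiv:2612.31494.
\bibitem[SE19]{SE19} Y. Song, S. Ermon. Generative modeling by estimating gradients of the data distribution. \emph{NeurIPS}, 2019.
\bibitem[SE20]{SE20} Y. Song, S. Ermon. Improved techniques for training score-based generative models. \emph{NeurIPS}, 2020.
\bibitem[Sou89]{Sou89} N. Sourlas. Spin-glass models as error-correcting codes. \emph{Nature}, 1989.
\bibitem[VW19]{VW19} S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
\bibitem[XP26]{XP26} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem[ZS26]{ZS26} H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
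\end{thebibliography}

\appendix

\section{Analysis for annealed Langevin dynamics}

The standard facts (F1)--(F5) used below are stated in Appendix~\ref{s:facts}.

\begin{proof}[Proof of Theorem~\ref{t:one}]
Put $K=e^{d\al^2}$. For $t\in[1,1+\al]$ we have $t(2-t)\ge1-\al^2$, and $(1-\al^2)^{-(d+2)/2}\le K^2$. Applying Cauchy--Schwarz inside the convolution and evaluating Gaussian integrals gives
\begin{equation}\label{e:warm}
\int\frac{p_t^2}{p_1}\le\int\frac{\ph_t^2}{\ph}=\big(t(2-t)\big)^{-\frac d2}\le K^2,\qquad
\int\frac{|\nb p_t|^2}{p_1}\le\int\frac{|\nb\ph_t|^2}{\ph}=d\big(t(2-t)\big)^{-\frac{d+2}2}\le dK^2 .
\end{equation}

The score $\nb\ln p_1$ is smooth and grows at most linearly \cite{PW16}. So the diffusion $dX_t=\nb\ln p_1(X_t)\,dt+\sqrt2\,dW_t$ does not explode. Its semigroup $P_t$ is self-adjoint on $L^2(p_1)$, with Dirichlet form $\int|\nb u|^2dp_1$ \cite[Section 3.2]{BGL14}. If $X_0\sim p_1$, the spectral theorem gives
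\begin{equation}\label{e:spec}
\int|\nb P_Tu|^2dp_1\le\frac1T\int u^2dp_1,\qquad \E|u(X_t)-u(X_0)|^2\le2t\int|\nb u|^2dp_1 .
\end{equation}

\emph{Convergence of the diffusion.} Let $u$ be an indicator function. By stationarity, the heat equation and integration by parts,
\[
\int P_Tu\,dp_{1+\al}-\int u\,dp_1=\int P_Tu\,(p_{1+\al}-p_1)\,dx=-\frac12\int_1^{1+\al}\!\!\int\an{\nb P_Tu,\nb p_t}\,dx\,dt .
\]
There is no boundary term, because $P_Tu$ is bounded and $\nb p_t$ is integrable. By Cauchy--Schwarz, \eqref{e:warm} and \eqref{e:spec},
\[
\TV(p_{1+\al}P_T,p_1)\le\tfrac12K\al\sqrt{d/T}.
\]

\emph{Discretization and score error.} As in \cite{KV24}, we first compare the two processes from a stationary start. For independent $X\sim p$ and $Z\sim\ph$, we have $\nb^2\ln p_1=\Cov(Z\mid X+Z)-I$. Hence $\E_{p_1}\|\nb^2\ln p_1\|_F^2\le\E|Z|^4+d\le4d^2$. By \eqref{e:spec},
\[
\E|\nb\ln p_1(X_t)-s(X_{h\lfloor t/h\rfloor})|^2\le2\ep^2+16hd^2 .
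\]
Let $\delta(x)$ be the TV distance at time $T$ between the diffusion and \eqref{e:lmc}, both started at $x$. By (F1), the chain rule for KL divergence and Pinsker's inequality, $\E_{p_1}\delta^2\le\frac14T(\ep^2+8hd^2)$. Finally, $\E_{p_{1+\al}}\delta\le K(\E_{p_1}\delta^2)^{1/2}$ by \eqref{e:warm}. Add the two errors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
By convexity, $\KL(p_{\si_M^2}\|\ph_{\si_M^2})\le M_2/(2\si_M^2)$. So the initial TV error is at most $\etv/2$. Apply Theorem~\ref{t:one} after dividing space by $\si_j$. Our parameters give $\al\sqrt{d/T}=\eta$ and $T(\ep^2+8hd^2)\le\eta^2$. Thus level $j$ maps $p_{\si_{j+1}^2}$ to within $e^{d\al^2}\eta=\etv/(2M)$ of $p_{\si_j^2}$. Markov kernels do not increase TV distance, so the total error is at most the sum of these errors.
\end{proof}

\section{Analysis for the smooth extension}

We prove Theorem~\ref{t:ext}. Write $x=(y,w)\in\R^n\times\R^m$, and let
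\[
\Sigma=\{(0,f(z)):z\in\Sp\},\qquad \rho(x)=\dist(x,\Sigma).
\]
Constants $c,C$ and $O(\cdot)$ depend only on $B$. We choose $b_0$ large in terms of them, and only the constants after \eqref{e:hardy} may depend on this choice. Note that $m\le d\le2m$.

\subsection{The tube around the sphere}

\begin{lem}\label{l:proj}
There is $r=r(B)\in(0,\frac12)$ such that the following holds when $\dist(w,f(\Sp))<r$. The function $J_w(z)=\frac12|w-f(z)|^2$ has a unique minimizer $\zeta=\zeta(w)$ on $\Sp$, and for all $z\in\Sp$,
\begin{gather}
|\an{w-f(\zeta),f(z)-f(\zeta)}|\le C|w-f(\zeta)|\,|z-\zeta|^2,\label{e:normal}\\
c|z-\zeta|^2\le J_w(z)-J_w(\zeta)\le C|z-\zeta|^2.\label{e:quad}
\end{gather}
In the chart $z(u)=\sqrt{1-|u|^2}\,\zeta+u$, with $u\perp\zeta$ and $|u|\le r$, the Hessian of $J_w$ is at least $\frac18I$. The map $\zeta$ is smooth, and its first two derivatives are bounded by $C$.
\end{lem}

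\begin{proof}
Let $\zeta$ be any minimizer. Then $w-f(\zeta)$ is orthogonal to $Df(\zeta)(\zeta^\perp)$. Since $\an{z-\zeta,\zeta}=-\frac12|z-\zeta|^2$, Taylor's theorem places $f(z)-f(\zeta)$ within $C|z-\zeta|^2$ of that subspace. This proves \eqref{e:normal}. Next,
\[
J_w(z)-J_w(\zeta)=\tfrac12|f(z)-f(\zeta)|^2-\an{w-f(\zeta),f(z)-f(\zeta)} .
\]
For small $r$ this gives \eqref{e:quad}, and hence uniqueness.

The map $\hat f(u)=f(z(u))$ has three bounded derivatives and satisfies $D\hat f^\top D\hat f\succeq\frac14I$. So the Hessian $D\hat f^\top D\hat f-\an{w-\hat f,D^2\hat f}$ is at least $(\frac14-Cr)I$. Uniqueness and compactness make $\zeta$ continuous. The implicit function theorem, applied to $D\hat f(u)^\top(\hat f(u)-w)=0$, makes it smooth. Differentiating this equation twice bounds its derivatives in terms of the inverse Hessian and three derivatives of $\hat f$.
\end{proof}

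With $dz$ the uniform probability measure on $\Sp$, we have $\mu=(\be/2\pi)^{d/2}e^{-\be U_1}$, where
\[
U_1(x)=-\frac1\be\ln\int_\Sp e^{-\frac\be2|x-(0,f(z))|^2}dz\ \ge\ \frac{\rho(x)^2}2 .
\]
When $\rho(x)<r$, let $\pi(x)=(0,f(\zeta(w)))$ be the nearest point of $\Sigma$.

\begin{lem}\label{l:U1}
Let $\omega=C(1+\ln b)/b$ for a suitable $C\ge 1$. If $b$ is large, then on $\{\rho<r\}$,
\[
U_1\le\tfrac12\rho^2+\omega,\qquad|\nb U_1(x)-(x-\pi(x))|\le C\sqrt\omega,\qquad\|\nb^2U_1\|\le C .
\]
\end{lem}

\begin{proof}
A cap of Euclidean radius $t\le1$ in $\Sp$ has measure at least $(t/3)^n$. Taking $t=b^{-1/2}$ and using \eqref{e:quad}, we get $\int e^{-\be(J_w(z)-J_w(\zeta))}dz\ge e^{-\be\omega}$. This is the first bound.

Let $\lambda_w\propto e^{-\be J_w}dz$ be the posterior of $z$. Then
\[
\nb U_1=x-\E_{\lambda_w}(0,f(z)),\qquad\nb^2U_1=I-\be\Cov_{\lambda_w}\big((0,f(z))\big).
\]
By \eqref{e:quad}, $\lambda_w\{|z-\zeta|\ge t\}\le e^{-\be(ct^2-\omega)}$. Taking $t^2=2\omega/c$ gives $\E_{\lambda_w}|z-\zeta|\le C\sqrt\omega$, and the second bound follows.

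In the chart $|u|\le r$, the posterior has density proportional to $e^{-\be J_w(z(u))}(1-|u|^2)^{-1/2}$. This density is $\be/16$-strongly log-concave. By (F2), the covariance of $f$ conditional on the chart is at most $(C/\be)I$. The rest of the sphere has posterior mass at most $e^{-c\be}$, and $f$ is bounded. So the full covariance is at most $(C/\be+Ce^{-c\be})I$, which proves the third bound.
\end{proof}

\subsection{Unfolding the sphere}

\begin{lem}\label{l:Psi}
There is a smooth diffeomorphism $\Psi$ of $\R^d$ with $\Psi(0,f(z))=(z,0)$ for $z\in\Sp$. It is the identity outside a ball of radius $C$, and the first two derivatives of $\Psi$ and $\Phi=\Psi^{-1}$ are bounded by $C$.
\end{lem}

\begin{proof}
Multiply $\zeta(w)$ by a smooth cutoff of $|w-f(\zeta(w))|^2$. This gives $\tilde\zeta:\R^m\to\R^n$ with $\tilde\zeta(f(z))=z$ on $\Sp$ and $|\tilde\zeta|\le1$. Multiply $f$ by a radial cutoff. This gives $\tilde f$ with $\tilde f=f$ on $\Sp$ and $|\tilde f|\le B$. Both maps are supported in balls of radius $C$, and their first two derivatives are bounded by $C$.

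Fix a smooth $\chi:[0,\infty)\to[0,1]$ with compact support, $\chi=1$ on $[0,B]$ and $|\chi'|\le1/(2B)$. Let $\Psi$ be the first of the following maps, followed by the second:
\[
(y,w)\mapsto\big(y+\chi(|y|)\tilde\zeta(w),\ w\big),\qquad(z,w)\mapsto\big(z,\ w-\chi(|w|)\tilde f(z)\big).
\]
Each map fixes one block, and adds to the other block a function that is $\frac12$-Lipschitz in that block. Each is therefore a diffeomorphism, and it and its inverse have two bounded derivatives. Each is the identity outside a ball of radius $C$. Finally, $(0,f(z))\mapsto(z,f(z))\mapsto(z,0)$.
\end{proof}

\subsection{The modified potential}

\begin{lem}\label{l:U}
There is $r_2=r_2(B)>0$ such that for large $b$, there are a smooth function $U$ and a smooth vector field $v$ with the following properties.
\begin{enumerate}
\item $U=U_1$ on $\{\rho\le2r_2\}$.
\item Everywhere, $\|\nb^2U\|\le C$, $\ |\nb U|\le C(1+|x|)$ and $c\rho^2\le U\le C(1+|x|^2)$.
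\item Everywhere, $\|Dv\|\le C$ and $c(1+|x|)\le1+|v|\le C(1+|x|)$.
\item On $\{\rho\ge r_2\}$, $\ \an{v,\nb U}\ge c|v|^2$ and $\dv v\le-\frac m2+Cd|v|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The outer potential.} Fix a smooth $h_0$ on $[0,\infty)$ with $h_0(t)=\frac12(t-1)^2$ for $t\ge\frac12$, with $h_0'<0$ on $(0,1)$, and with $h_0(t)=h_0(0)-Bt^2$ near $0$. Define
\[
H(z,g)=h_0(|z|)+\tfrac12|g|^2,\qquad U_0=H\circ\Psi,\qquad v=(D\Phi\,\nb H)\circ\Psi .
\]
The function $H$ has bounded Hessian and is comparable to the squared distance from $\Sp\times\{0\}$. Its critical points are that sphere and the origin. By Lemma~\ref{l:Psi}, we obtain property 3 and
\[
c\rho^2\le U_0\le C\rho^2,\qquad\|\nb^2U_0\|\le C,\qquad\an{v,\nb U_0}=|\nb H\circ\Psi|^2\ge c|v|^2 .
\]

\emph{The field $v$ points away from $\Sigma$.} Suppose $\rho=\rho(x)$ is small. Let $\xi=\Psi(x)=(z,g)$, $\xi_0=(z/|z|,0)$ and $x_0=\Phi(\xi_0)\in\Sigma$. Then $\nb H(\xi)=\xi-\xi_0=O(\rho)$. Taylor's theorem gives $v(x)=x-x_0+O(\rho^2)$ and $|v(x)|\le C\rho$. Since $|x_0-\pi(x)|\le C\rho$, estimate \eqref{e:normal} gives $\an{x-\pi(x),\pi(x)-x_0}=O(\rho^3)$. By Lemma~\ref{l:U1}, there is $r_1=r_1(B)<r$ such that
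\begin{equation}\label{e:align}
\an{v,\nb U_1}\ge\rho^2-C\rho^3-C\rho\sqrt\omega\ge\tfrac34\rho^2-C\rho\sqrt\omega\qquad\text{on }\{\rho\le r_1\}.
\end{equation}

\emph{Gluing.} Choose $t_0>0$ so that $U_0\le2t_0$ implies $\rho\le r_1/2$. Then choose $r_2$ so that $\rho\le2r_2$ implies $U_0\le t_0$. Take smooth nondecreasing functions $\psi_0,\psi_1$ as follows:
\begin{itemize}
\item $\psi_0=0$ on $[0,t_0]$, and $\psi_0'=1$ on $[2t_0,\infty)$;
\item $\psi_1(t)=t$ on $[0,r_1^2/4]$, and $\psi_1$ is constant on $[r_1^2/3,\infty)$.
\end{itemize}
Set
\[
U=\psi_1(U_1)+\psi_0(U_0).
\]
Take $b$ so large that $\omega\le r_1^2/8$, and that the right side of \eqref{e:align} is at least $\rho^2/2$ when $\rho\ge r_2$.

Where $U_0\le2t_0$, Lemma~\ref{l:U1} gives $U_1\le r_1^2/4$. This proves property 1. It also shows that at every point at least one of $\psi_1'(U_1)$ and $\psi_0'(U_0)$ equals $1$. Since $U_1\ge\rho^2/2$, the function $\psi_1(U_1)$ is constant on a neighborhood of $\{\rho\ge r_1\}$. Property 2 now follows from Lemma~\ref{l:U1} and the bounds on $U_0$. On $\{\rho\ge r_2\}$ we get
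\[
\an{v,\nb U}=\psi_1'(U_1)\an{v,\nb U_1}+\psi_0'(U_0)\an{v,\nb U_0}\ge c\big(\psi_1'(U_1)+\psi_0'(U_0)\big)|v|^2\ge c|v|^2 .
\]

\emph{The divergence.} The Jacobian of $v$ is the sum of $D\Phi\,\nb^2H\,(D\Phi)^{-1}$, evaluated at $\Psi(x)$, and a matrix of norm $O(|v|)$. Thus $\dv v=(\Delta H)\circ\Psi+O(d|v|)$. If $|\Psi(x)|\le c$, then $\Delta H=-2Bn+m\le-m$, and so
\[
\dv v\le-m+Cd|v|\le-\tfrac m2+Cd|v|^2 .
\]
At the other points of $\{\rho\ge r_2\}$ we have $|v|\ge c$. There $\dv v\le Cd(1+|v|)$ gives the same bound with a larger $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:ext}}

Let $p=\mathcal Z^{-1}(\be/2\pi)^{d/2}e^{-\be U}$, where $\mathcal Z$ normalizes $p$. Lemma~\ref{l:U} gives the bounds on $\nb\ln p$ and $\nb^2\ln p$.

\emph{Closeness to $\mu$.} On $\{\rho\ge r_2\}$, both $U$ and $U_1$ are at least $c(1+|x|^2)$. For large $b$,
\[
(\be/2\pi)^{d/2}\int(1+|x|)^4e^{-c\be(1+|x|^2)}dx\le C^de^{-c\be}\le e^{-2d}.
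\]
On $\{\rho\le2r_2\}$ we have $p=\mu/\mathcal Z$. Also $|\nb U|,|\nb U_1|\le C(1+|x|)$ everywhere. It follows that $|\mathcal Z-1|\le2e^{-2d}$ and $\E_p|x|^4\le C$, and that $\|p-\mu\|_1+\|\nb p-\nb\mu\|_1\le C\be e^{-2d}\le e^{-d}$ for large $d$.

\emph{The outer region.} Let $u$ be bounded and Lipschitz, and suppose it vanishes on $\{\rho<r_2\}$. Expand $\int|\nb u-muv|^2dp\ge0$ and integrate by parts:
\[
\int|\nb u|^2dp\ge m\int u^2\big(\be\an{v,\nb U}-\dv v-m|v|^2\big)\,dp .
\]
By Lemma~\ref{l:U}, the expression in parentheses is at least $\frac m2+(cb-C)m|v|^2$ on $\{\rho\ge r_2\}$. For large $b$ this is at least $\frac m2(1+|v|^2)$. Therefore
\begin{equation}\label{e:hardy}
\int u^2(1+|x|^2)\,dp\le\frac C{d^2}\int|\nb u|^2dp .
\end{equation}
We now fix $b_0$, so that $cd\le\be\le Cd$. Normalize $\int u^2dp=1$ and apply (F3) to $u\sqrt p$. The terms $\frac d2\ln\frac{\be}{2\pi}$ cancel, and $\ln\mathcal Z\le d$, so
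\begin{align}
\Ent_p(u^2)&\le\frac2\be\int\Big|\nb u-\frac\be2u\nb U\Big|^2dp+\be\int u^2U\,dp\notag\\
&\le\frac4\be\int|\nb u|^2dp+C\be\int u^2(1+|x|^2)\,dp\le\frac Cd\int|\nb u|^2dp .\label{e:outer}
\end{align}

\emph{The inner region.} By (F2), $\mu$ has log-Sobolev constant at most $B^2/(n-1)+1/\be\le C/d$. If $u$ vanishes outside $\{\rho\le2r_2\}$, then
\begin{equation}\label{e:inner}
\Ent_p(u^2)=\mathcal Z^{-1}\Ent_\mu(u^2)+\ln\mathcal Z\int u^2dp\le\frac Cd\int|\nb u|^2dp+\int u^2dp .
\end{equation}

\emph{Combining the regions.} Take nonnegative $C$-Lipschitz functions with $\chi_1^2+\chi_2^2=1$, where $\chi_1=1$ on $\{\rho\le r_2\}$ and $\chi_1=0$ on $\{\rho\ge2r_2\}$. For any bounded Lipschitz $u$, put $u_i=\chi_iu$. Then $\sum_i|\nb u_i|^2\le2|\nb u|^2+Cu^2$. Entropy is convex and homogeneous, hence subadditive. So \eqref{e:outer} and \eqref{e:inner} give
\begin{equation}\label{e:defect}
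\Ent_p(u^2)\le\frac Cd\int|\nb u|^2dp+C\int u^2dp .
\end{equation}
Next subtract a constant from $u$ so that $\int\chi_1u\,d\mu=0$. Apply the Poincar\'e inequality of $\mu$ to $u_1$, and \eqref{e:hardy} to $u_2$. This gives $\int u^2dp\le\frac Cd\int(|\nb u|^2+u^2)\,dp$. For large $d$ the last term is absorbed, so $\Var_p(u)\le\frac Cd\int|\nb u|^2dp$. Finally, apply \eqref{e:defect} to $u-\E_pu$ and use (F4). The log-Sobolev constant of $p$ is at most $C/d$. \qed

\section{Analysis for the random sphere}

We prove Theorem~\ref{t:thr}. Set
\[
k=4A+9,\quad\delta=d^{-2A-3},\quad q_0=\frac1{4096k^2},\quad\ga_0=\frac1{16\kappa},\quad\ga_1=\frac{256k^2}\kappa,\quad\ep_0=\frac{2C_0k}{\sqrt\kappa},
\]
where $C_0$ is the constant in (F5). Choose $\kappa$ so large that $\ep_0$ and $\sqrt{\ga_1}$ are at most $q_0^k/100$. We have $\kappa n\le m\le2\kappa n$. Constants now depend only on $A$.

\subsection{Geometry of the embedding}

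For unit vectors $u_i,u_i'$ we have $|\bigotimes_iu_i-\bigotimes_iu_i'|^2\le\sum_i|u_i-u_i'|^2$. By the Sudakov--Fernique inequality, a standard Gaussian tensor $\Gamma$ therefore satisfies
\begin{equation}\label{e:width}
\E\sup_{u_i\in\Sp}\an{\Gamma,u_1\otimes\dots\otimes u_k}\le k\sqrt n .
\end{equation}
Let $\mathcal T$ be the convex hull of these product tensors. By (F5) with $t=\sqrt n$, the event
\[
\mathcal G=\big\{\,\big|\,|G\mathsf T|/\sqrt m-|\mathsf T|\,\big|\le\ep_0\ \text{ for all }\mathsf T\in\mathcal T\,\big\}
\]
has probability at least $1-2e^{-n}$.

On $\mathcal G$, we have $|f|\le2$ on $\Sp$, and $f$ and its first three derivatives are at most $2^{k+1}k^3$ on $\{|z|\le2\}$. Polarization gives
\begin{equation}\label{e:rip}
|\an{f(z),f(z')}-\an{z,z'}^k|\le6\ep_0\qquad(z,z'\in\Sp).
\end{equation}
By telescoping, $z^{\otimes k}-z'^{\otimes k}\in k|z-z'|\,\mathcal T$. As $k$ is odd, its squared norm $2(1-\an{z,z'}^k)$ is at least $\frac12|z-z'|^2$. Hence
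\[
|f(z)-f(z')|\ge(2^{-1/2}-k\ep_0)|z-z'|\ge\tfrac12|z-z'| .
\]
So part 1 holds on $\mathcal G$, with $B=\max\{2\kappa,2^{k+1}k^3\}$.

\subsection{Below the threshold}

The first block of $\nu_\ga$ is an independent standard Gaussian, so we omit it. Under the \emph{planted} law $\Pj$, let $w=\sqrt\ga F(z)+\sqrt{1-\ga}\,g$. Under the \emph{null} law $\Q$, let $w\sim N(0,I_m)$ be independent of $(G,z)$. The likelihood ratio of $(G,z,w)$ is
\begin{equation}\label{e:ell}
\ell(z)=(1-\ga)^{-m/2}\exp\Big(\frac{|w|^2}2-\frac{|w-\sqrt\ga F(z)|^2}{2(1-\ga)}\Big),
\end{equation}
and that of $(G,w)$ is $R=R_\ga(w)=\int\ell(z')\,dz'$. Draw $z'$ from the posterior $\ell(z')\,dz'/R$, and define
\[
\phi(\ga)=\Pj\big(|\an{z,z'}|>q_0\big).
\]

\begin{lem}\label{l:dense}
Suppose that $\ga\le\ga_0$, or that $\ga\le\ga_1$ and $\phi(\ga)\le\delta$. Then $\E_G\TV(\nu_\ga,\ph)\le5\sqrt\delta$.
\end{lem}

\begin{proof}
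Put $\bar q=1$ in the first case and $\bar q=q_0$ in the second. Then $\ga\kappa\bar q\le\frac1{16}$. Let
\[
R'=\int_{|\an{z,z'}|\le\bar q}\ell(z')\,dz',\qquad V=1-R'/R .
\]
In both cases $\E_\Pj V\le\delta$.

By Mehler's formula, each coordinate contributes to $\ell(z)$ a factor $\sum_j\ga^{j/2}h_j(F_i(z))h_j(w_i)$, where the $h_j$ are the orthonormal Hermite polynomials. For fixed $z,z'$ with $q=\an{z,z'}$, the Gaussians $F_i(z)$ and $F_i(z')$ have correlation $q^k$. Hence
\[
\E_\Q[\ell(z)\ell(z')]=(1-\ga q^k)^{-m}\le e^{2\ga m|q|^k}.
\]
If $|q|\le\bar q$, the exponent is at most $nq^2/4$. For independent uniform $z,z'$, the density of $q$ is at most $\sqrt n\,e^{-(n-3)q^2/2}$. Using $e^t\le1+te^t$, we obtain
\[
\E_\Pj R'\le1+\int2\ga m|q|^ke^{nq^2/4}\sqrt n\,e^{-(n-3)q^2/2}dq\le1+Cn^{1-k/2}\le1+\delta .
\]
Since $\E_\Pj[1/R]=1$ and $\sqrt{1-V}\ge1-V$,
\[
\E_\Pj\big(\sqrt{R'}-1/\sqrt R\big)^2=\E_\Pj R'+1-2\E_\Pj\sqrt{1-V}\le3\delta .
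\]

We claim that $(1-1/R)_+\le V+2|\sqrt{R'}-1/\sqrt R|$. Indeed, $1-1/R=V+(R'-1)/R$, which settles the case $R'\le1$. If $R'>1$, then $R\ge R'>1$, and
\[
(R'-1)/R\le1-1/R'\le2(\sqrt{R'}-1)\le2(\sqrt{R'}-1/\sqrt R).
\]
Therefore $\E_G\TV(\nu_\ga,\ph)=\E_\Pj(1-1/R)_+\le\delta+2\sqrt{3\delta}\le5\sqrt\delta$.
\end{proof}

\begin{lem}
For large $d$, $\phi(\ga_1)\ge\frac12$.
\end{lem}

\begin{proof}
With probability $1-o(1)$ we have $\an{F(z),w}\ge\frac12\sqrt{\ga_1}\,m$. The triples $(G,z',w)$ and $(G,z,w)$ have the same law, so the same holds with $z'$ in place of $z$. Given $g$, the tensor $G^\top g/|g|$ is standard Gaussian. By \eqref{e:width} and Gaussian concentration, with probability $1-o(1)$,
\[
\sup_{u\in\Sp}|\an{F(u),g}|\le4k\sqrt{mn}\le\tfrac14\sqrt{\ga_1}\,m .
\]
Expanding $w$ gives $\an{f(z'),f(z)}\ge\frac14$. On $\mathcal G$, \eqref{e:rip} then gives $\an{z,z'}\ge\frac18>q_0$.
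\end{proof}

We can thus define
\[
\ga_*=\inf\{\ga\in[\ga_0,\ga_1]:\phi(\ga)\ge\delta\}.
\]
Lemma~\ref{l:dense} applies at $\ga_*-1/d$. By Markov's inequality, part 2 fails with probability at most $1/d$.

\subsection{Above the threshold}

Let $\ga'=\ga_*+\al$. Pick $\ga\le\ga_1$ in $[\ga_*,\ga_*+\al/2]$ with $\phi(\ga)\ge\delta$, and let $\al'=\ga'-\ga\ge\al/2$. From now on $\Pj$ and $\Q$ refer to an observation $w'$ at level $\ga'$, and $R=R_{\ga'}(w')$.

\emph{A test with small power.} Using a fresh $\xi\sim N(0,I_m)$, split $w'$ into
\[
w=\sqrt{\ga/\ga'}\,w'+\sqrt{\al'/\ga'}\,\xi,\qquad\tilde w=\sqrt{\al'/\ga'}\,w'-\sqrt{\ga/\ga'}\,\xi .
\]
Draw $z'$ from the level-$\ga$ posterior given $(G,w)$, and put $S=\an{F(z'),\tilde w}/|F(z')|$. Under $\Q$, the vector $\tilde w$ is standard Gaussian and independent of $(G,w,z')$. So $S\sim N(0,1)$.

Under $\Pj$, given $(G,z)$, the coordinate pairs $(w_i,\tilde w_i)$ are independent Gaussians. They have mean $F_i(z)e$ and covariance $I_2-ee^\top$, where $e=(\sqrt\ga,\sqrt{\al'})$. Thus $w$ is a planted observation at level $\ga$. Given $(G,z,w,z')$, the vector $\tilde w$ is Gaussian with mean
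\[
\sqrt{\al'}\Big(F(z)-\frac{\sqrt\ga}{1-\ga}\big(w-\sqrt\ga F(z)\big)\Big).
\]
Consider the event that $\mathcal G$ holds, $|\an{z,z'}|>q_0$ and $|w-\sqrt\ga F(z)|\le2\sqrt m$. It has probability at least $\delta-e^{-cd}\ge\delta/2$. On this event, \eqref{e:rip} shows that the conditional mean of $S$ has absolute value at least
\[
\sqrt{\al'm}\,\big(\tfrac12(q_0^k-6\ep_0)-4\sqrt{\ga_1}\big)\ge t:=0.4\,q_0^k\sqrt{\al'm}.
\]
Hence $\Pj(|S|\ge t)\ge\delta/4$, while $\Q(|S|\ge t)\le2e^{-t^2/2}$. The statistic $S$ is a randomized function of $(G,w')$, so
\[
\Pj(|S|\ge t)\le\Pj(R\ge e^{t^2/4})+e^{t^2/4}\,\Q(|S|\ge t).
\]
Choose a constant $c_1\le\ga_0$ with $t^2/4\ge4c_1\al d$. For large $d$ we conclude that
\begin{equation}\label{e:weak}
\Pj(\ln R\ge4c_1\al d)\ge\delta/8 .
\end{equation}

\emph{Amplification.} By rotation invariance, the law of $R$ given $z$ does not depend on $z$. Fix $z$ and view $\ln R$ as a function of the Gaussian vector $(G,g)$. The set where $|g|\le2\sqrt m$ and $\sup_\Sp|F|\le2\sqrt m$ is convex and has probability at least $1-e^{-cd}$. For each $u\in\Sp$, the map $G\mapsto F(u)$ is $1$-Lipschitz. By \eqref{e:ell}, each $\ln\ell(u)$ is therefore $C\sqrt d$-Lipschitz on that set, and so is $\ln R$.

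Extend $\ln R$ from that set with the same Lipschitz constant and apply Gaussian concentration. There is a number $\Lambda$ with
\[
\Pj\big(|\ln R-\Lambda|>C\sqrt{d\ln d}\big)\le\delta/16 .
\]
By \eqref{e:weak}, $\Lambda\ge4c_1\al d-C\sqrt{d\ln d}$. If $C_1$ is large and $\al\ge C_1\sqrt{\ln d/d}$, it follows that $\Pj(\ln R<2c_1\al d)\le\delta/16$. With $\tau=e^{c_1\al d}$,
\[
\E_G\int\min\{\nu_{\ga'},\tau\ph\}=\E_\Pj\min\{1,\tau/R\}\le\delta/16+1/\tau\le\delta .
\]
So $\int\min\{\nu_{\ga'},\tau\ph\}\le d^{-A}$, except with probability $1/d$.

For $\ga''\ge\ga'$, an Ornstein--Uhlenbeck kernel maps $\nu_{\ga''}$ to $\nu_{\ga'}$ and fixes $\ph$. Hence
\[
\nu_{\ga''}\{R_{\ga''}<\tau\}\le\int\min\{\nu_{\ga''},\tau\ph\}\le\int\min\{\nu_{\ga'},\tau\ph\}.
\]
This proves part 3 and completes the proof of Theorem~\ref{t:thr}. \qed

\section{Proof of Theorem~\ref{t:lower}}

Apply Theorem~\ref{t:thr} with $A=6a+5$. We choose $\al$ at the end. Let
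\[
\ga_-=\ga_*-2/d,\qquad\ga_+=\ga_*+\al\le\tfrac14,\qquad\tau=e^{c_1\al d}.
\]
Call $G$ \emph{good} if all three conclusions of Theorem~\ref{t:thr} hold. Constants depend only on $a$.

\emph{The target.} Independently of $G$, draw $\theta$ uniformly from $[\frac{b_0}{1+b_0},\frac{2b_0}{1+2b_0}]\subset[\frac12,1)$. For good $G$, apply Theorem~\ref{t:ext} with $b=\theta/(1-\theta)$. The linear map $(y,w)\mapsto(\sqrt\be\,y,\sqrt{\theta m}\,w)$ sends $\mu$ to $\nu_\theta$. Let $p$ be the image under this map of the density given by Theorem~\ref{t:ext}. Both scale factors are of order $\sqrt d$, so part 1 holds. Moreover,
\[
\E_p|x|^4+\E_p|\nb\ln p|^4\le Cd^2,\qquad\|p-\nu_\theta\|_1+\|\nb p-\nb\nu_\theta\|_1\le e^{-d}.
\]

Fix $\si\ge0$ and put $\ga=\theta/(1+\si^2)$. Let $\hat p$ be the law of $(X+\si Z)/\sqrt{1+\si^2}$ for independent $X\sim p$ and $Z\sim\ph$. The same operation sends $\nu_\theta$ to $\nu_\ga$. In the convolution, differentiate $p-\nu_\theta$ if $\si\le1$, and the Gaussian if $\si>1$. This gives
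\begin{equation}\label{e:close}
\|\hat p-\nu_\ga\|_1\le e^{-d},\qquad\|\nb\hat p-\nb\nu_\ga\|_1\le\sqrt{2d}\,e^{-d}.
\end{equation}
Given $X+\si Z$, the score $\nb\ln p_{\si^2}$ is the conditional expectation of $\nb\ln p(X)$, and also of $-Z/\si$. Use the first for $\si\le1$ and the second for $\si>1$. It follows that $e(x)=\nb\ln\hat p(x)+x$ satisfies $\E_{\hat p}|e|^4\le Cd^2$.

\emph{The estimate.} Define
\[
\hat s(x)=\begin{cases}-x,&\text{if }\ga\le\ga_-,\text{ or if }\ga\ge\ga_+\text{ and }R_\ga(x)<\tau,\\ \nb\ln\hat p(x),&\text{otherwise},\end{cases}
\]
and let $s(x,\si)=\hat s(x/\sqrt{1+\si^2})/\sqrt{1+\si^2}$. Part 2 is the statement that $\E_{\hat p}|\hat s-\nb\ln\hat p|^2\le d^{-2a}$. There is no error when $\ga_-<\ga<\ga_+$.

If $\ga\ge\ga_+$, then Theorem~\ref{t:thr} and \eqref{e:close} give
\begin{equation}\label{e:mass}
\hat p\{R_\ga<\tau\}\le2d^{-A}.
\end{equation}
By Cauchy--Schwarz, the squared error is at most $Cd^{1-A/2}\le d^{-2a}$.

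If $\ga\le\ga_-$, then $\nu_\ga-\ph$ is obtained from $\nu_{\ga_*-1/d}-\ph$ by scaling and then convolving with a Gaussian of variance at least $1/d$. Together with \eqref{e:close}, this gives $\|\hat p-\ph\|_1\le3d^{-A}$ and $\|\nb\hat p-\nb\ph\|_1\le3d^{1-A}$. Since $\hat p\,e=\nb(\hat p-\ph)+x(\hat p-\ph)$, Cauchy--Schwarz yields $\E_{\hat p}|e|\le Cd^{1-A/2}$. By H\"older's inequality,
\[
\E_{\hat p}|e|^2\le(\E_{\hat p}|e|)^{2/3}(\E_{\hat p}|e|^4)^{1/3}\le Cd^{(4-A)/3}\le d^{-2a}.
\]
This proves part 2 for all $\si$ simultaneously.

\emph{The sampler fails.} Call $\si$ \emph{critical} if $\ga_-<\theta/(1+\si^2)<\ga_+$. Since $\theta\in[\frac12,1)$ and $c_1/2\le\ga_-<\ga_+\le\frac14$, critical levels lie in $[1,C]$. A fixed level is critical only for $\theta$ in an interval of length $O(\al)$. So it is critical with probability at most $C_2\al$, for some $C_2\ge1$. Take $\al=1/(100C_2M)$. This is admissible in Theorem~\ref{t:thr} when $M\le c\sqrt{d/\ln d}$ and $c$ is small. For small $c$ we also have $e^{cd/M}\le\sqrt\tau$.

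Run the sampler with the answer $-x/(1+\si^2)$ to every query. This \emph{null run} is independent of $(G,\theta)$. Treat its output as one more query, at level $\si_{\min}$. That level has $\ga\ge\frac14\ge\ga_+$. Consider three events:
\begin{itemize}
\item $G$ is not good. This has probability at most $3/d$.
\item The null run uses a critical level. This has probability at most $MC_2\al=0.01$.
\item Some query $(x,\si)$ of the null run has $R_{\theta/(1+\si^2)}(x/\sqrt{1+\si^2})\ge\tau$. By \eqref{e:mean1} and Markov's inequality, this has probability at most $(\sqrt\tau+1)/\tau=o(1)$.
\end{itemize}
With probability at least $0.98$, none of them occurs. In that case, by induction on the queries, the run with estimate $s$ and the same internal randomness coincides with the null run. Its output then lies in
\[
E=\Big\{x:\ R_{\theta/(1+\si_{\min}^2)}\Big(x\big/\sqrt{1+\si_{\min}^2}\Big)<\tau\Big\}.
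\]
By averaging, there are a good $G$ and a value of $\theta$ with $q(E)\ge0.98$. But $p_{\si_{\min}^2}(E)\le2d^{-A}$ by \eqref{e:mass}. This proves part 3. \qed

\section{Useful facts}\label{s:facts}

\begin{itemize}
\item[(F1)] \emph{Girsanov's bound} (see \cite{CCL23}). Let $dX_t=\mathsf b(X_t)\,dt+\sqrt2\,dW_t$ be nonexplosive. Let $Y$ be the continuous interpolation of \eqref{e:lmc} with the same initial law. Then
\[
\KL\big(X_{[0,T]}\,\|\,Y_{[0,T]}\big)\le\frac14\int_0^T\E|\mathsf b(X_t)-s(X_{h\lfloor t/h\rfloor})|^2dt .
\]
\item[(F2)] \emph{Log-Sobolev constants} \cite{BGL14}. The uniform measure on $\Sp$ has constant $1/(n-1)$. A $\lambda$-strongly log-concave measure on a convex set has constant at most $1/\lambda$. A $B$-Lipschitz map multiplies the constant by at most $B^2$, and constants are subadditive under convolution. A log-Sobolev inequality implies $\Var_p(u)\le\CLS\int|\nb u|^2dp$.
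\item[(F3)] \emph{Euclidean log-Sobolev inequality} \cite[Theorem 8.14]{LL01}. If $u\in H^1(\R^d)$, $\int u^2dx=1$ and $\be>0$, then
\[
\int u^2\ln u^2\,dx\le\frac2\be\int|\nb u|^2dx+\frac d2\ln\frac\be{2\pi}-d .
\]
\item[(F4)] \emph{Rothaus's lemma} \cite[Lemma 5.1.4]{BGL14}. $\Ent_p(u^2)\le\Ent_p\big((u-\E_pu)^2\big)+2\Var_p(u)$.
\item[(F5)] \emph{Matrix deviation inequality} \cite{LMPV17}. Let $G$ have $m$ rows and independent $N(0,1)$ entries. Let $\mathcal T$ be a symmetric subset of the unit ball, and let $\Gamma$ be standard Gaussian. There is a universal $C_0$ such that for $t\ge0$, with probability at least $1-2e^{-t^2}$,
\[
\sup_{\mathsf T\in\mathcal T}\big|\,|G\mathsf T|-\sqrt m\,|\mathsf T|\,\big|\le C_0\Big(\E\sup_{\mathsf T\in\mathcal T}\an{\Gamma,\mathsf T}+t\Big).
\]
\end{itemize}

\end{document}
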